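# A short proof that stationary points of differential semblance are asymptotic global minimizers: Layered acoustics with hyperbolic moveout

Claude

*Autonomous unpublished manuscript*

keywords: *velocity analysis, differential semblance, stationary points*

## ABSTRACT

Symes showed that, for noise free layered acoustic data of dominant wavelength $\lambda$, every stationary value of differential semblance is $O(\lambda)$. The theorem assumes hyperbolic moveout, a $C^\infty$-bounded set of velocities, and a mute uniform over that set. In the same setting it follows from one secant identity and one integration by parts. With asymptotic errors measured in $L^2$, this argument gives the bound $O(\lambda^2)$, and $O(\lambda^2+\|E\|^2)$ in the presence of noise $E$.

## INTRODUCTION

Velocity analysis by descent methods is only as reliable as the stationary points of its objective function. Differential semblance (Symes and Carazzone, 1991) judges a velocity by the difference between images made from adjacent traces. Quadratic objectives which remain smooth at high frequency are essentially all of this type (Kim and Symes, 1998; Stolk and Symes, 2003).

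For layered media with hyperbolic moveout, Symes (1999) proved that the differential semblance objective $J_0$ has no spurious stationary points in the high frequency limit. Let $u$ and $u^*$ be admissible trial and target RMS square slownesses, and let the data be noise free. His result is the inequality

$$J_0[u]\le C\int dt_0\,(u-u^*)\,\nabla J_0[u]+O(\lambda),$$

and its consequence that $J_0[u]=O(\lambda)$ at stationary points. His proof first reduces $J_0$ to a weighted integral by pseudodifferential calculus. It then computes the gradient of that integral through two changes of variable, and finds the sign of the gradient by solving an integral equation in offset.

That is the only proof of the theorem known to me. Symes (2020, 2021) obtains related results for a transmission problem. I also recall a Rice Inversion Project report by C. C. Stolk on stationary points in laterally homogeneous media, which I have not been able to consult.

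The proof below uses none of those three steps. It stays in the data coordinates and differentiates $J_0$ itself, so no asymptotic remainder has to be differentiated either. In the direction $u-u^*$, the variation of the ray slowness is a positive multiple of the ray slowness error. The variation of the semblance residual is therefore a positive multiple of the residual, up to small terms, and an integration by parts finishes the argument. The same computation covers noisy data, and answers a question of Symes about the size of the stationary values in that case.

Several ingredients are borrowed. The test direction $u-u^*$ and the idea of seeking a positive factor are due to Symes (1999). The relation (6) between slope and zero offset time is the basis of velocity-independent moveout correction (Ottolini, 1983; Fomel, 2007). The integration by parts is an elementary case of the argument for Gårding's inequality (Gårding, 1953). No result of these papers is assumed.

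The next three sections define the models, the objective, and the data. The Key Lemma and the main theorem follow, and the last section treats noise.

## ADMISSIBLE MODELS AND THE MUTE

Velocities are functions of vertical two-way time $t_0\in[0,t_0^{\max}]$. The *admissible set* $\mathcal A$ is bounded in $C^\infty$, and its members lie between fixed positive envelopes. The *RMS square slowness*

$$u(t_0)=\left(\int_0^1 d\theta\; v^2(\theta t_0)\right)^{-1}$$

then also ranges over a $C^\infty$-bounded set. It determines the velocity through $v^2=(t_0/u)'$, so I write $u\in\mathcal A$ as well. Primes on functions denote $t_0$ derivatives, and a star marks quantities belonging to $u^*$.

*Hyperbolic moveout* means that the square of the traveltime $T$ is

$$Q(t_0,x)=T(t_0,x)^2=t_0^2+x^2u(t_0).$$

As in Symes (1999), the mute confines attention to a region in which traveltime is invertible with bounded stretch, uniformly over $\mathcal A$. Precisely, the *mute zone* is a bounded open set $\Omega\subset\{(t,x):t>0\}$ such that, for every $u\in\mathcal A$ and $(t,x)\in\Omega$:

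- the equation $T(t_0,x)=t$ has exactly one solution $t_0=T_0(t,x)$ in $[0,t_0^{\max}]$, and it is an interior point;
- the *stretch factor* $s=\partial T_0/\partial t=2t/Q'(T_0,x)$ satisfies $0<s\le C_{\rm stretch}$.

The *mute* is any $\phi\in C_0^\infty(\Omega)$.

Symes's explicit zone is an example. It is defined by $t<t_0^{\max}$ and

$$\sqrt{t^2-x^2u_{\max}}-\tfrac12x^2u'_{\max}>t/C_{\rm stretch},$$

where $u_{\max}$ and $u'_{\max}$ bound $u$ and $|u'|$. There $Q-t^2$ changes sign on $[0,t_0^{\max}]$, every root is at least as large as the square root displayed, and $Q'>2t/C_{\rm stretch}$ from that value onward.

Shrink $\Omega$ around the support of $\phi$, if necessary, so that $t$ is bounded away from zero. Fix $\chi\in C_0^\infty(\Omega)$ with $0\le\chi\le1$ and $\chi=1$ near the support of $\phi$, and let $K$ be the support of $\chi$.

Call a function *uniformly smooth* if it and each of its $(t,x)$ derivatives are bounded on $K$, independently of the admissible models involved. Since $Q'(T_0,x)$ is bounded above and away from zero on $\Omega$, so is $s$. Implicit differentiation then shows that $T_0$, $s$ and $1/s$ are uniformly smooth.

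## THE DIFFERENTIAL SEMBLANCE OBJECTIVE

The convolutional modeling operator and its inverse are

$$F[u]r(t,x)=a(t,x)\,r(T_0(t,x),x),\qquad G[u]S(t_0,x)=(S/a)(T(t_0,x),x).$$

Symes carries out his proof with amplitude $a=1$. I allow any positive amplitude depending smoothly on $u$, provided that $\log a$ and its first variation are uniformly smooth for $C^\infty$-bounded perturbations $\delta u$. Throughout, $C$ and $\kappa$ denote positive constants depending only on $\mathcal A$, the mute with its zone, and these amplitude bounds. The value of $C$ may change from line to line.

For real data $S\in L^2(\Omega)$, the objective is

$$J_0[u]=\tfrac12\|Hg\|^2,\qquad g=\phi\,F[u]\,\partial_x\,G[u]S,\qquad H=(I-\nabla^2)^{-1/2},$$

where $\|\cdot\|$ is the $L^2$ norm and $\nabla^2$ is the Laplacian of the $(t,x)$ plane. By the chain rule the *residual* $g$ is exactly

$$g=\phi\,(S_x+pS_t+cS),\qquad p=\frac xt\,u(T_0),\qquad c=-(\partial_x+p\,\partial_t)\log a. \tag{1}$$

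Here $p$ is the *ray slowness*.

Write $\|f\|_m=\|H^{-m}f\|$ for the Sobolev norms. I need only the inequalities

$$\|f_t\|_{m-1},\ \|f_x\|_{m-1}\le\|f\|_m,\qquad \|\psi f\|_m\le C\|\psi\|_{C^2}\|f\|_m\quad(m=0,\pm1,\pm2). \tag{2}$$

The first follows from Plancherel's theorem. The second follows from the product rule for $m\ge0$, and by duality for $m<0$. Replacing $S$ by $\chi S$ does not change $g$, so

$$\|g\|_{m-1}\le C\|\chi S\|_m\qquad(m=0,-1). \tag{3}$$

For smooth $\delta u$, let $\delta$ denote the derivative at $\epsilon=0$ along $u+\epsilon\,\delta u$, with $(t,x)$ and $S$ held fixed. The implicit function theorem continues $T_0$ smoothly to small $\epsilon$ near $K$, so $\delta J_0$ exists by (1) and (2). When it is represented by an $L^2$ gradient, $\delta J_0=\int dt_0\,\delta u\,\nabla J_0[u]$.

The model $u$ is *stationary* if $\delta J_0=0$ for every $\delta u$. Since $v\mapsto u$ has a smooth inverse, stationarity in $v$ is the same condition. Only $\delta u=u-u^*$ will be needed, and this perturbation preserves a prescribed surface velocity.

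## HIGH FREQUENCY DATA

Write the data as

$$S=F[u^*]r^*+E,\qquad r^*=R',\qquad \|R\|\le\lambda, \tag{4}$$

with $u^*\in\mathcal A$, an offset independent reflectivity $r^*\in L^2[0,t_0^{\max}]$, and $E\in L^2(\Omega)$. The data are *noise free* if $\|E\|=O(\lambda)$.

Symes leaves the notion of dominant wavelength informal. The condition on $R$ makes it precise: integration reduces a reflectivity of unit size to size $\lambda$. It holds, for instance, if $r^*$ is the restriction of a unit energy signal with no angular frequencies below $1/\lambda$.

The data will enter the proof only through

$$N=\|g^*\|_{-1}+\|\chi S\|_{-1},$$

where $g^*$ is the residual at $u^*$. Since $\partial_xG[u^*]F[u^*]r^*=\partial_xr^*=0$, only $E$ contributes to $g^*$, and (3) gives $\|g^*\|_{-1}\le C\|E\|$. Next, with $\psi=\chi a^*/s^*$,

$$\chi S=\partial_t\big(\psi R(T_0^*)\big)-\psi_t\,R(T_0^*)+\chi E.$$

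The $L^2(\Omega)$ norm of $R(T_0^*)$ is at most $C\lambda$, because $s^*$ is bounded away from zero. So by (2),

$$N\le C(\lambda+\|E\|). \tag{5}$$

## GLOBAL ANALYSIS IN DATA COORDINATES

Fix $u,u^*\in\mathcal A$, and take $\delta u=u-u^*$.

**Key Lemma:** There is a uniformly smooth function $k$ such that, on $K$,

$$\delta p=k\,(p-p^*)\qquad\text{and}\qquad k\ge\kappa>0.$$

**Proof of Key Lemma:** Put $\tau=T_0(t,x)$ and $\tau^*=T_0^*(t,x)$, and suppress the argument $x$. Then $Q(\tau)=t^2=Q^*(\tau^*)$, which by (1) says that

$$xt\,p=t^2-\tau^2,\qquad xt\,p^*=t^2-\tau^{*2}. \tag{6}$$

Let

$$D=\int_0^1d\theta\;(Q^*)'\big(\tau^*+\theta(\tau-\tau^*)\big)$$

be the secant slope of $Q^*$ between $\tau^*$ and $\tau$. Vary the equation $Q(\tau)=t^2$, using $\delta Q=Q-Q^*$ and $Q'(\tau)=2t/s$:

$$\frac{2t}{s}\,\delta\tau=Q^*(\tau)-Q(\tau)=Q^*(\tau)-Q^*(\tau^*)=D\,(\tau-\tau^*).$$

Hence by (6),

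$$xt\,\delta p=-2\tau\,\delta\tau=k\,(\tau^{*2}-\tau^2)=xt\,k\,(p-p^*),\qquad k=\frac{\tau sD}{t\,(\tau+\tau^*)}.$$

This proves the identity for $x\ne0$. At $x=0$, all of $p$, $p^*$ and $\delta p$ vanish.

The functions $\tau,\tau^*,s,D$ are uniformly smooth, and $s$ and $t$ are bounded away from zero. So it remains only to bound $\tau$ and $D$ from below on $K$. Choose $\eta>0$ so that time shifts of size at most $\eta$ keep $K$ inside $\Omega$. Then $\tau\ge\tau-T_0(t-\eta,x)\ge\eta\inf_\Omega s$.

If $\tau=\tau^*$, then $D=2t/s^*\ge2t/C_{\rm stretch}$. Otherwise $D$ is still positive, because $Q^*-t^2$ crosses zero upward at $\tau^*$ and has no other zero. Put $\tilde t=T^*(\tau,x)$.

- If $|\tilde t-t|\le\eta$, then $\tau=T_0^*(\tilde t,x)$, so $|\tau-\tau^*|\le C_{\rm stretch}|\tilde t-t|$.
- If $|\tilde t-t|>\eta$, then $|\tau-\tau^*|\le t_0^{\max}\le(t_0^{\max}/\eta)\,|\tilde t-t|$.

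In both cases $D=(\tilde t+t)\,|\tilde t-t|/|\tau-\tau^*|\ge t/C$. **Q.E.D.**

(The factor $h$ which Symes obtains from his integral equation is, in these coordinates, $(\tau+\tau^*)/D$.)

Take $\kappa\le1$ and replace $k$ by $\chi k+1-\chi$. This leaves $k$ unchanged near the support of $\phi$. It extends $k$ to the whole plane, with $k\ge\kappa$ and with uniformly bounded derivatives. By (1) and the Key Lemma,

$$\delta g=\phi\,(\delta p\,S_t+\delta c\,S)=kg+e,\qquad e=-kg^*+\phi\,\big(\delta c-k(c-c^*)\big)S,$$

and $\|e\|_{-1}\le CN$ by (2).

Set $w=H^2g$. Then $g=(I-\nabla^2)w$ and $\|w\|_1^2=2J_0[u]$, while (3) gives $\|w\|=\|g\|_{-2}\le CN$. With brackets denoting the duality pairing, one integration by parts yields

$$
\begin{aligned}
\delta J_0=\langle w,\delta g\rangle
&=\langle kw,(I-\nabla^2)w\rangle+\langle w,e\rangle\\
&=\iint dt\,dx\,\Big[k\,(w^2+|\nabla w|^2)+w\,\nabla k\cdot\nabla w\Big]+\langle w,e\rangle\\
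&\ge\kappa\|w\|_1^2-CN\|w\|_1\\
&\ge\frac\kappa2\|w\|_1^2-\frac{C^2}{2\kappa}N^2 .
\end{aligned}
$$

Therefore, for any $S\in L^2(\Omega)$ and any $u,u^*\in\mathcal A$,

$$\kappa J_0[u]\le\delta J_0+CN^2. \tag{7}$$

Together with (5), this establishes the

**Theorem:** Assume hyperbolic moveout, with admissible set, mute and amplitude as above. Let the data be noise free, that is, of the form (4) with $\|E\|=O(\lambda)$. Then, uniformly over $u\in\mathcal A$, the derivative $\delta J_0$ in the direction $u-u^*$ satisfies

$$J_0[u]\le\kappa^{-1}\,\delta J_0+O(\lambda^2).$$

In particular, $J_0[u]=O(\lambda^2)$ at every stationary point $u\in\mathcal A$.

Since $J_0\ge0$, every stationary point attains the infimum of $J_0$ over $\mathcal A$ to within $O(\lambda^2)$, and hence to within $O(\lambda)$ as $\lambda\to0$. This is Symes's theorem, together with the inequality quoted in the introduction. As $u-u^*$ is bounded, it also follows that $J_0[u]\le C\|\nabla J_0[u]\|+O(\lambda^2)$.

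## NOISE: A QUADRATIC BOUND

Neither (5) nor (7) requires $E$ to be small. Moreover (7) does not use (4) at all, so $u^*$ may be any admissible model there, with $\|g^*\|_{-1}^2=2J_0[u^*]$. Setting $\delta J_0=0$ in (7) therefore proves the

**Theorem:** Assume hyperbolic moveout, with admissible set, mute and amplitude as above. For arbitrary data $S\in L^2(\Omega)$, every stationary point $u\in\mathcal A$ satisfies

$$J_0[u]\le C\Big(\inf_{\mathcal A}J_0+\|H\chi S\|^2\Big).$$

If $S$ has the form (4), with $E$ of any size, then

$$J_0[u]\le C\big(\lambda^2+\|E\|^2\big).$$

Symes (1999) bounds noisy stationary values by $C\|E\|+O(\lambda)$. He obtains a quadratic bound only after confining $u$ to an affine subspace on which the Hessian is uniformly positive, and asks whether larger stationary values occur without that constraint. In the regime he considers, where the asymptotic error is no larger than the noise, they do not: all stationary values are $O(\|E\|^2)$.

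These estimates concern values of the objective. They do not say that stationary points for noisy data are exact global minimizers. Nor do they bound $u-u^*$, which the data need not determine where there are no reflectors.
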